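\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\hFDR}{\widehat{\mathrm{FDR}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\bp}{\mathbf p}
\newcommand{\bU}{\mathbf U}

\begin{document}

\title{A Short Proof of False Discovery Rate Control\\ for Two-stage Adaptive Mediation Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-stage procedure of Xu and Chan screens mediation hypotheses with one transformed $p$-value and applies Storey's step-up method to another. We prove its asymptotic false discovery rate control by a single comparison of volumes. The sample space of the sorted null $p$-values splits into finitely many cells. Each cell contributes at most $\alpha$ times the probability of a companion cell, and the companions are disjoint. No martingale, leave-one-out decomposition or inverse moment of the null proportion estimator is needed. We also make the passage to the limit precise. It is valid under the continuity property on which the original proof relies, and for arbitrary screening rules when asymptotic independence holds in total variation. An example shows that some such condition is necessary.

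\medskip
\noindent\textit{Keywords:} False discovery rate; Mediation testing; Order statistics; Storey's procedure.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Mediation analysis asks whether an exposure acts on an outcome by way of a third variable \citep{BK}. In molecular studies the question is put to many candidates at once, and the selected list should come with a bound on its false discovery rate (FDR; \citealp{BH}).

For candidate $j=1,\dots,J$, write $\delta_j$ for the effect of the exposure on the candidate and $\beta_j$ for the effect of the candidate on the outcome. The hypotheses are
$$
H_{0j}:\delta_j\beta_j=0\qquad\text{vs}\qquad H_{1j}:\delta_j\beta_j\ne0 .
$$
A true $H_{0j}$ is a \emph{global null} if both coefficients vanish and a \emph{partial null} if only one does. The data enter through base $p$-values $p_{1j}$ and $p_{2j}$ for the path hypotheses $\delta_j=0$ and $\beta_j=0$.

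\citet{Liu} and \citet{Dai} handle this composite null by estimating how often each of its cases occurs. \citet{XC} instead turn each pair into a screening $p$-value and a testing $p$-value, and apply the method of \citet{STS} to the candidates that survive screening. Their main theorem (Theorem~2) states that the FDR is asymptotically at most the nominal level $\alpha$. Their proof follows \citet{STS}: it stops a reverse martingale and then evaluates a binomial inverse moment.

Shorter proofs for Storey's method are known. The leave-one-out approach writes the FDR as a sum over true nulls, conditions each term on the other $p$-values, and is left with expected reciprocals of the null proportion estimator \citep{BKY,Sarkar,BR}. Concise recent treatments are given by \citet{GR} and, through compound e-values, by \citet{IWR}; see \citet{Wang} for the nonadaptive case. \citet{HJ} apply the Benjamini--Hochberg theorem conditionally and finish with a multinomial identity. All of these proofs have two parts, one for the random rejection threshold and one for the estimated null proportion.

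Our contribution is to replace both parts by one observation. Suppose the threshold is $t$, with $v$ null $p$-values at or below it and $w$ above Storey's tuning parameter $\lambda$. By the definition of the procedure, the false discovery proportion (FDP) is at most $\alpha$ times
\begin{equation}
\label{eq:ratio}
\frac{v\,(1-\lambda)}{t\,(w+1)}
=\left.\frac{t^{v-1}}{(v-1)!}\,\frac{(1-\lambda)^{w+1}}{(w+1)!}\ \right/\ \frac{t^{v}}{v!}\,\frac{(1-\lambda)^{w}}{w!}\qquad(v\ge1).
\end{equation}
The right side is the factor by which a probability changes when one null $p$-value is transferred from $[0,t]$ to $(\lambda,1]$. The transfer sends distinct outcomes to disjoint events, so the FDR is at most $\alpha$ times a total probability.

The ingredients have precedents. The product form of step-up events underlies the exact formulas of \citet{FR} and \citet{RV}, and inserting a zero $p$-value is familiar from leave-one-out proofs. The closest calculation is Lemma~13 in the arXiv version of \citet{HJ}, which shifts a multinomial index at fixed cut points, after the random threshold has been dealt with separately. To our knowledge, the new point is that the shift can be made at the random threshold itself, which removes that separate step. The finite-sample inequality so obtained is due to \citet{STS}.

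Section~\ref{sec:method} describes the procedure and states the results, including a condition that is left implicit in \citet{XC}. Section~\ref{sec:disc} compares the arguments. Complete proofs follow in the Supplementary Material.

\section{Methods}
\label{sec:method}

Let $a_j=\min(p_{1j},p_{2j})$ and $b_j=\max(p_{1j},p_{2j})$. The screening and testing $p$-values, denoted $p^*_{1/2,j}$ and $p^*_{2/2,j}$ by \citet{XC}, are
$$
y_j=1-(1-a_j)^2,\qquad q_j=\frac{b_j-a_j}{1-a_j},
$$
with $q_j=1$ if $a_j=1$. Collect the base $p$-values of the true path hypotheses in a vector $\bp^0$ and the others in $\bp^1$. Let $\bU$ be a vector of independent standard uniform variables, of the same length as $\bp^0$ and independent of $\bp^1$. The reason for the transformation is the following form of a classical property of order statistics \citep{Renyi}, which corresponds to Proposition~1 of \citet{XC}.

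\begin{proposition}
\label{prop:unif}
Suppose $\bp^0=\bU$. Let $O$ be the event that, in every partial null pair, the $p$-value of the true path hypothesis exceeds the other one. Then $\Pb(O^c)\le\E\|\bp^1\|_1$. Given $O$, $\bp^1$ and $y_1,\dots,y_J$, the $q_j$ of the true nulls $H_{0j}$ are independent standard uniform variables.
\end{proposition}

A \emph{screening rule} is any measurable choice of a threshold $t_\gamma=t_\gamma(y_1,\dots,y_J)$. Algorithm~\ref{alg:two} is the procedure of \citet{XC} with its default Storey estimator, after cancelling the number of retained hypotheses from the formula.

\begin{algorithm}[ht]
\caption{Two-stage procedure with Storey's estimator, for $\alpha,\lambda\in(0,1)$}
\label{alg:two}
\begin{enumerate}
\item[] \textbf{Stage 1 (Screening).} Retain $S=\{j:y_j\le t_\gamma\}$.
\item[] \textbf{Stage 2 (Selection).} Put $R(t)=\#\{j\in S:q_j\le t\}$, $W=\#\{j\in S:q_j>\lambda\}$ and
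$$
\hFDR(t)=\frac{(W+1)\,t}{(1-\lambda)\{R(t)\vee1\}}\quad(0\le t\le\lambda),\qquad \hFDR(t)=1\quad(t>\lambda).
$$
Reject $H_{0j}$ if $j\in S$ and $q_j\le t_\alpha=\sup\{t:\hFDR(t)\le\alpha\}$.
\end{enumerate}
\end{algorithm}

The FDP is the number of rejected true nulls divided by $R(t_\alpha)\vee1$, and $\FDR=\E(\FDP)$. In the asymptotic setting of \citet{XC}, $J$ is fixed, the sample size $n$ grows, the path tests are consistent, and the null $p$-values are asymptotically uniform and mutually independent:
\begin{equation}
\label{eq:assume}
(\bp^0,\bp^1)\stackrel d\to(\bU,\mathbf 0).
\end{equation}
Write $d_n$ for the total variation distance between the laws of $(\bp^0,\bp^1)$ and $(\bU,\bp^1)$.

\begin{theorem}[FDR control for the two-stage procedure]
\label{thm:main}
Assume \eqref{eq:assume}. For every screening rule, Algorithm~\ref{alg:two} has $\FDR\le\alpha$ under the limiting law. Moreover,
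$$
\limsup_{n\to\infty}\FDR\le\alpha
$$
in each of the following cases.
\begin{enumerate}
\item[(a)] The rule does not depend on $n$, and $S$, or merely the FDP, viewed as a function of the base $p$-values, is almost surely constant on a neighborhood of $(\bU,\mathbf 0)$.
\item[(b)] The rule is arbitrary and may depend on $n$, and $d_n\to0$.
\end{enumerate}
\end{theorem}

Since the FDP takes finitely many values, its local constancy in (a) is the almost sure continuity asserted at the start of Section~S2 of \citet{XC}. Theorem~\ref{thm:main} therefore covers every case in which their argument applies. They do not list continuity as an assumption, but it is not automatic. The screening $p$-values of all partial nulls tend to the same value, zero, and a rule based on ranks may cut through this tie.

\begin{remark}
\label{rmk:screen}
Condition (a) holds for every fixed $t_\gamma\in(0,1)$. It also holds for the default adSMR rule of \citet{XC}, recalled in Section~S3, if at most $J/2$ candidates have a nonzero path coefficient. Assumption \eqref{eq:assume} alone does not give asymptotic control: for every $\alpha\le1/2$ there is an example satisfying \eqref{eq:assume}, with independent pairs, in which the adSMR rule yields $\FDR>1/2$ for all large $n$.
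\end{remark}

\section{Discussion}
\label{sec:disc}

The FDR inequality is proved in Step~1 of Section~S2. That step uses the volume of a simplex and the fact that the threshold ignores the positions of the $p$-values below it and above $\lambda$. Earlier proofs use a form of this fact too, as a stopping-time property or a leave-one-out identity. They go on to derive an intermediate FDR bound and then to estimate an inverse moment. Here both tasks reduce to noting that finitely many events are disjoint. The argument also explains the $+1$ in Storey's estimator, which counts the transferred $p$-value.

The proof relies on exactly uniform null limits and on the restriction $t_\alpha\le\lambda$, both of which are part of the theorem of \citet{XC}. For conservative null $p$-values, or for the general monotone estimators in their Remark~3, the leave-one-out method remains the appropriate tool.

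\clearpage
\appendix
\section*{Supplementary Material}

\section*{S1. Proof of Proposition 1}

Given $\bp^1$, the pairs are independent and each further condition concerns a single pair, so we may treat the null pairs one at a time. For a global null, $(a_j,b_j)$ has constant density on $\{0<a<b<1\}$. For a partial null, one $p$-value is a constant $a$, and $O$ requires the other, which is uniform, to exceed it. In both cases $b_j$ is conditionally uniform on $(a_j,1)$ given $a_j$, or equivalently given $y_j$. Hence $q_j$ is conditionally uniform on $(0,1)$. The requirement on a partial null fails with probability $a$, and a union bound gives $\Pb(O^c)\le\E\|\bp^1\|_1$. \qed

\section*{S2. Proof of Theorem 2}

We first note that the threshold has finitely many possible values. If $\hFDR(t)\le\alpha$, as is true for $t=0$, then $g=\min\{\lambda,\ \alpha(1-\lambda)(R(t)\vee1)/(W+1)\}$ satisfies $g\ge t$, and $\hFDR(g)\le\alpha$ because $R$ is nondecreasing. The supremum defining $t_\alpha$ is therefore attained in the finite set of positive numbers
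$$
G=\{\lambda\}\cup\{\alpha(1-\lambda)k/l:\ k,l=1,\dots,J+1\}.
$$

\paragraph{Step 1: comparison of volumes.}
Let $S$ and the nonnull $q_j$ be fixed, and let the $m$ null $q_j$ with $j\in S$ be independent standard uniform variables. We show that $\FDR\le\alpha$, which is trivial if $m=0$.

For an interval $I$, let $\Delta_k I$ be the set of nondecreasing $k$-tuples in $I$. It has volume $|I|^k/k!$, where $\Delta_0I$ is a single point of volume one. The vector $x=(x_1,\dots,x_m)$ of sorted null $p$-values is uniform on $\Delta_m[0,1]$. Partition this simplex into finitely many cells according to the values of
$$
t=t_\alpha,\qquad v=\#\{i:x_i\le t\},\qquad w=\#\{i:x_i>\lambda\}.
$$
Moving the first $v$ coordinates within $[0,t]$ and the last $w$ within $(\lambda,1]$ leaves $\hFDR(u)$ unchanged for all $u\ge t$, so it leaves $(t,v,w)$ unchanged. Each cell is thus a product
$$
C=\Delta_v[0,t]\times B\times\Delta_w(\lambda,1],\qquad B\subseteq\Delta_{m-v-w}(t,\lambda].
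$$
The FDP vanishes on cells with $v=0$. To every other cell assign the companion
$$
C'=\Delta_{v-1}[0,t]\times B\times\Delta_{w+1}(\lambda,1]\ \subseteq\ \Delta_m[0,1].
$$
The companions are disjoint, because $x\in C'$ implies $(0,x_1,\dots,x_{m-1})\in C$. On $C$ we have $\hFDR(t)\le\alpha$ and $W\ge w$, so $\FDP=v/R(t)\le\alpha v(1-\lambda)/\{t(w+1)\}$. Summing over the cells with $v\ge1$ and using the volume ratio \eqref{eq:ratio},
$$
\FDR\ \le\ \alpha\sum_C\frac{v(1-\lambda)}{t(w+1)}\,\Pb(C)\ =\ \alpha\sum_C\Pb(C')\ \le\ \alpha .
$$

\paragraph{Step 2: screening.}
Suppose $\bp^0=\bU$. Conditioning as in Proposition~\ref{prop:unif} fixes $S$ and the nonnull $q_j$, so Step~1 applies on $O$. Since $\FDP\le1$, every screening rule satisfies
\begin{equation}
\label{eq:exact}
\FDR\le\alpha+\Pb(O^c)\le\alpha+\E\|\bp^1\|_1 .
\end{equation}
Taking $\bp^1=\mathbf 0$ proves the claim about the limiting law.

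\paragraph{Step 3: the limit.}
In case (a), note that the FDP is determined by $S$ and the indicators of $q_j\le g$ for $g\in G$. At $(\bU,\mathbf 0)$ each $q_j$ is zero or uniform. Almost surely it lies outside $G$ and is continuous in the base $p$-values there, so local constancy of $S$ implies that of the FDP. Convergence in distribution preserves expectations of bounded measurable functions that are almost surely continuous at the limit \citep[Lemma~2.2 and Theorem~2.3]{vdV}. Hence the FDR converges to its value under the limiting law, which is at most $\alpha$.

In case (b), replacing $\bp^0$ by $\bU$ changes the FDR by at most $d_n$. Then \eqref{eq:exact} gives $\FDR\le\alpha+\E\|\bp^1\|_1+d_n$, and the right side tends to $\alpha$. \qed

\section*{S3. Proof of Remark 3}

This section is not used in the proof of Theorem~\ref{thm:main}. Let $s$ be the number of candidates with a nonzero path coefficient. Under the limiting law, $s$ of the $y_j$ are zero and the rest are independent standard uniform variables. Almost surely none equals a given $t_\gamma\in(0,1)$, which proves the first claim.

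\paragraph{The adSMR rule.}
Algorithm~2 of \citet{XC}, based on \citet{Jeng} and \citet{MR}, is as follows. Let $J\ge2$, let $c_J>0$ be a constant, and let $y_{(1)}\le\dots\le y_{(J)}$ have empirical distribution function $F$. Put $y_{(0)}=0$ and
$$
\hat\pi=\sup_{0<t<1}\frac{F(t)-t-c_J\sqrt{t(1-t)}}{1-t},\qquad \hat s=\lceil J\hat\pi\rceil .
$$
(The original leaves the rounding of $J\hat\pi$ unspecified; we round up.) If $\#\{j:y_j<1/(J\sqrt{\log J})\}<\hat s<J$, set $k=\hat s+\min\{i\ge1:y_{(\hat s+i)}\le i/(J-\hat s)\}$, and otherwise set $k=\hat s$. The threshold is $t_\gamma=y_{(k^*)}$, where $k^*=\min(k,\lfloor J/2\rfloor)$.

Where $F(t)=i/J$, the expression under the supremum equals
$$
h_i(t)=1-\frac{1-i/J}{1-t}-c_J\sqrt{\frac t{1-t}} ,
$$
which increases in $i$ and is continuous and strictly decreasing in $t\in[0,1)$. Therefore $\hat s=\max_{0\le i\le J}\lceil Jh_i(y_{(i)})\rceil$ whenever $y_{(J)}<1$. Near the limit, a term with $i\le s$ equals $i$, since $Jh_i(0)=i$. For $i>s$, the limiting value of $Jh_i(y_{(i)})$ is almost surely not an integer. Thus $\hat s$ is almost surely locally constant and at least $s$.

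Given $\hat s$, the index $k^*$ depends only on comparisons of the $y_j$ with finitely many positive constants, so it too is almost surely locally constant. If $s\le J/2$, then $k^*\ge s$, and hence $y_{(k^*)}<y_{(k^*+1)}$ almost surely. It follows that $S$ is almost surely locally constant, which is (a).

\paragraph{The counterexample.}
Take $\lambda=1/2$ and $J=2K$ for an integer $K\ge1/\alpha$. Let every hypothesis be a partial null, with
$$
(p_{1j},p_{2j})=(U_j/n,\ U_j)
$$
for independent standard uniform $U_j$. The pairs are independent and \eqref{eq:assume} holds. Every $y_j$ is at most $2/n$, so $\hat\pi\ge h_J(2/n)\to1$ and $k^*=K$ for all large $n$, under any rounding convention. Since $y_j$ increases with $U_j$, Stage~1 retains the $K$ candidates with the smallest $U_j$.

With probability greater than $1/2$, at least $K$ of the $U_j$ are at most $1/2$. On that event every retained candidate has $q_j\le U_j\le\lambda$, so $W=0$ and $\hFDR(\lambda)=1/K\le\alpha$. All $K$ retained hypotheses are then rejected, and all are true nulls. Hence $\FDR>1/2$. \qed

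\end{document}
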